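# Query Complexity of Calibrated and Consistent Adversarial Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi et al. (2021a) proved a consistency guarantee for one-layer ReLU networks using a surrogate loss that takes an exact supremum over the perturbation ball. The losses used in training evaluate the network at finitely many points. How many evaluations does a guarantee require? We answer this question up to constant factors for networks of width $n\ge 80$ in dimension $d\ge 4$.

No loss computed by a finite attack near the example is $\mathscr H$-consistent, whatever its number of steps and even on realizable distributions, although some such losses are $\mathscr H$-calibrated. If distant points may be evaluated, the supremum is not needed. For deterministic losses, $\Theta(n+d)$ evaluations are necessary and sufficient for $\mathscr H$-consistency on all distributions. For randomized losses with values in $[0,1]$, one evaluation is not enough, and with $k\ge2$ evaluations the optimal constant in a linear $\mathscr H$-consistency bound is $\Theta(1+n/(kd))$.

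These counts are far below the number $nd$ of parameters. The deterministic one rests on a result of independent interest: a generic network is determined, among all networks of the same width, by its values at $O(n+d)$ points.

**Keywords:** Adversarial Robustness, Surrogate Losses, Calibration, Consistency, Query Complexity.

## 1. Introduction

A classifier is adversarially robust at an example if it is correct on an entire ball around it. Robust classifiers are trained by minimizing a surrogate of the corresponding $0/1$ loss. A basic requirement is *$\mathscr H$-consistency*: minimizing the surrogate risk over the hypothesis set $\mathscr H$ should also minimize the adversarial risk over $\mathscr H$.

Awasthi et al. (2021a) showed that this requirement is stronger than its pointwise version, *$\mathscr H$-calibration*. They studied two kinds of surrogates. A *margin-based* loss evaluates the predictor once, and they obtained positive results with such losses for generalized linear models. A *supremum-based* loss depends on the predictor at every point of the ball, and their positive results for ReLU networks use a loss of this kind.

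Training algorithms lie between these extremes. Gradient attacks (Madry et al., 2018; Zhang et al., 2019) and noise augmentation (Cohen et al., 2019) inspect the network at finitely many points per example. Can the guarantee for networks be extended to any loss of that kind?

One might expect a quick negative answer, since a thin spike can be hidden between the inspected points. But a spike uses hidden units, and at a fixed width a surrogate can reward networks that prove they have none to spare. The question is how many evaluations such a proof takes, and where they must be made.

In Section 3, we show that a deterministic calibrated loss needs $\max\{d,n-2\}$ evaluations. We also show that $3n+2d+1$ suffice, at points of the perturbation ball fixed in advance.

In Section 4, we show that consistency behaves differently. It is impossible if the evaluations stay near the example, and also if they are fixed in advance. Without those restrictions, a continuous deterministic loss with $18(n+d)$ evaluations is consistent on all distributions. We also determine the optimal trade-off for randomized losses. The bounds count evaluations only, and our surrogates are not computationally efficient.

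Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2. Preliminaries

Fix $d,n\ge2$ and $\gamma\in(0,1)$. Let $\mathscr X=\{x\in\mathbb R^d:\gamma<\|x\|\le1\}$, and let $B(x)$ be the closed Euclidean ball of radius $\gamma$ around $x$. The hypothesis set is
$$\mathscr H=\Big\{x\mapsto\sum_{j=1}^n u_j(w_j\cdot x)_+ : u_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.$$
This is the set $\mathscr H_{\rm NN}$ with $\Lambda=+\infty$ from the consistency theorem of Awasthi et al. (2021a, Section 4.2). We write $\|f\|=\sup_{\|x\|\le1}|f(x)|$.

The adversarial loss $\ell_\gamma(f,x,y)$ is $1$ if $yf(x')\le0$ for some $x'\in B(x)$, and $0$ otherwise. For a loss $\ell$ and a distribution on $\mathscr X\times\{\pm1\}$, let $\mathcal R_\ell(f)=\mathbb E[\ell(f,x,y)]$ and $\mathcal R^*_\ell=\inf_{f\in\mathscr H}\mathcal R_\ell(f)$.

The loss $\ell$ is *consistent on a distribution* if $\mathcal R_\ell(f_m)\to\mathcal R_\ell^*$ implies $\mathcal R_{\ell_\gamma}(f_m)\to\mathcal R_{\ell_\gamma}^*$. It is *$\mathscr H$-consistent* if this holds on all distributions. It is *$\mathscr H$-calibrated* if this holds on those concentrated on a single input $x$ (Steinwart, 2007). A *linear bound with constant $C$* is the inequality
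$$\mathcal R_{\ell_\gamma}(f)-\mathcal R^*_{\ell_\gamma}\le C\,\big(\mathcal R_\ell(f)-\mathcal R^*_\ell\big)\qquad\text{for all }f\in\mathscr H.\tag{1}$$

A distribution is *realizable* if $\mathcal R^*_{\ell_\gamma}=0$. By rescaling the network, every finitely supported realizable distribution satisfies all the assumptions of the consistency theorem cited above.

**Definition 1 (Query loss).** A *query loss* is computed by a procedure that receives $(x,y)$, queries $f$ at finitely many nonzero points, and outputs a number in $[0,\infty)$. Each point may depend on the earlier answers. If the procedure is randomized, its outputs lie in $[0,1]$ and the loss is the expected output. The loss is

- a *$k$-query* loss if it always makes at most $k$ queries;
- *local* if there is $\gamma'<1$ such that all queries lie within distance $\gamma'$ of $x$;
- *non-adaptive* if the query points do not depend on $f$.

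A *value query* at $q$ returns $f(q)$. A *germ query* returns the germ of $f$ at $q$, and hence its value and all its derivatives there. Procedures are assumed measurable, and their computation is unrestricted.

**Dual coordinates.** Write $x=(\bar x,x_d)$ with $\bar x\in\mathbb R^{d-1}$. A unit with $uw_d\ne0$ can be written as
$$u(w\cdot x)_+=c\,|x_d-\alpha\cdot\bar x|+\tfrac u2\,w\cdot x,\qquad \alpha=-\bar w/w_d,\quad c=u|w_d|/2 .$$
We call $\alpha$ its *dual point* and $c$ its *mass*. Each $q\in\mathbb R^d$ defines an affine function $L_q(\alpha)=q_d-\alpha\cdot\bar q$, and every affine function on $\mathbb R^{d-1}$ arises in this way. For $h>0$,
$$\Delta_hf(q):=\frac{f(q+he_d)+f(q-he_d)-2f(q)}2=\sum_jc_j\big(h-|L_q(\alpha_j)|\big)_+,\tag{2}$$
where units without a dual point contribute nothing.

A network is *generic* if all $n$ units have dual points, these points have distinct first coordinates, and any $d$ or fewer of them are affinely independent. Generic parameters form an open dense set.

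## 3. $\mathscr H$-Calibration

### 3.1 Negative results

**Theorem 2.** *If a deterministic loss with $k$ value queries is $\mathscr H$-calibrated, then $k\ge\max\{d,n-2\}$.*

The proof is in Appendix B.1. With fewer queries, either a direction is left unexplored, or the answers can be reproduced with three units to spare. Since consistency implies calibration, the bound also holds for $\mathscr H$-consistent losses.

### 3.2 Positive results

**Theorem 3.** *There is a deterministic non-adaptive loss with $3n+2d+1$ value queries, all in $B(x)$, that satisfies (1) with $C=1$ on every distribution concentrated on a single input. In particular, it is uniformly $\mathscr H$-calibrated.*

The proof is in Appendix B.2. The loss rewards a network that displays all $n$ of its units inside the ball, so no spike can be hidden from it.

## 4. $\mathscr H$-Consistency

### 4.1 Negative results

**Theorem 4.** *Let $d\ge4$ and $n\ge80$. Let $\ell$ be a query loss, with any finite number of germ queries, that is local or non-adaptive. Then $\ell$ is inconsistent on some finitely supported realizable distribution.*

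The theorem covers gradient attacks with any number of steps and restarts, input-gradient penalties, and noise augmentation with a bounded loss. For local randomized losses, the proof only requires the outputs to be bounded on norm-bounded sets of networks. It therefore also covers a randomly initialized attack followed by the logistic loss.

Theorems 3 and 4 separate calibration from consistency for entire families of surrogates. Local losses can be calibrated, and so can non-adaptive ones, but neither family contains a consistent loss.

For unrestricted queries, the same method gives a quantitative bound.

**Theorem 5.** *Let $d\ge4$ and $n\ge80$. Suppose that a $[0,1]$-valued loss with $k\ge1$ germ queries satisfies (1) on all finitely supported realizable distributions. Then*
$$C\ge\max\Big\{1,\frac n{320\,kd}\Big\}.$$

Both theorems are proved in Appendix B.3. The main step, Lemma 9, constructs a sample that forces every robust network to contain bundles of nearly parallel units at prescribed positions. This is possible for every $\gamma$, because balls of any radius can touch a nearly flat decision boundary at points arbitrarily close together. A bundle that the loss does not inspect can be compressed, which frees units for a spike.

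### 4.2 Positive results

We first show that few evaluations suffice to check that an unknown network is close to a given one.

**Theorem 6.** *Let $f\in\mathscr H$ be generic.*

1. *There is a set $Q$ of at most $18n+7d+14$ points such that every sequence in $\mathscr H$ that converges to $f$ on $Q$ converges to $f$ in norm. In particular, no other function in $\mathscr H$ agrees with $f$ on $Q$.*
2. *For every $\epsilon>0$, there is a distribution $\mu$ on $\mathbb R^d$ such that every $g\in\mathscr H$ with $\|g-f\|>\epsilon$ satisfies*
$$\mu\{q:g(q)\ne f(q)\}\ge p_0:=\frac1{54\,(3n/d+2)}.$$

The proof is in Appendix B.4. Part 1 does not contradict parameter counting, because it identifies $f$ as the unique maximizer of a functional. By (2), three evaluations measure the mass near a hyperplane of the dual space. We construct $O(n+d)$ hyperplanes such that each dual point of $f$ lies on $d$ of them and every other point lies on fewer. Once the masses are fixed, moving any unit off these points lowers the total measurement.

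**Theorem 7.**

1. *There is a deterministic $[0,1]$-valued loss with at most $18(n+d)$ value queries, continuous in $(f,x)$, that satisfies (1) with $C=1$ on all distributions.*
2. *For every $k\ge2$, there is a randomized loss with $k$ value queries that satisfies (1) with $C=O(1+n/(kd))$ on all distributions.*

*Both losses evaluate $f(x)$ and then make all their other queries in one round.*

The proof is in Appendix B.5. Rescaling a network does not change its predictions, so the magnitude of $f(x)$ is free to name a reference network. The remaining queries check that $f$ is close to that reference.

Part 1 matches Theorem 2, and Part 2 matches Theorem 5. By Theorem 4, neither a single round nor a single randomized query suffices.

## 5. Conclusion

We determined how far the supremum can be removed from the consistency guarantee for one-layer ReLU networks. It cannot be replaced by a finite attack near the example, although calibration can be preserved in that way. It can be replaced by $\Theta(n+d)$ deterministic evaluations elsewhere, or by $\Theta(1+n/d)$ random ones at the cost of a constant factor in the bound.

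The positive results show that the lower bounds are tight, and they are not training proposals. They use very large weights, and their outputs involve the exact robust margin of a reference network. We leave open the corresponding questions for norm-bounded and for deeper networks.

## Appendix A. Related Work

Bao et al. (2020) initiated the study of adversarial calibration with linear models. For those models, one evaluation determines the adversarial loss. The closest work to ours is that of Awasthi et al. (2021a), whose setting we use. Its calibration analysis was refined by Awasthi et al. (2021b), and Awasthi et al. (2022) proved quantitative bounds that involve minimizability gaps.

For all measurable functions, Meunier et al. (2022), Frank and Niles-Weed (2023) and Frank (2025) studied calibration, consistency and risk bounds. The positive results of these papers for networks or measurable functions concern supremum-based losses. We are not aware of earlier bounds on the number of evaluations that a consistent surrogate needs.

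Hiding a perturbation from a finite set of queries is the resisting-oracle method of Nemirovski and Yudin (1983). Its empirical counterpart is gradient masking (Athalye et al., 2018). Theorem 3 shows that this method alone does not suffice at a fixed width.

Scanning a line for breakpoints is standard in model extraction (Milli et al., 2019; Jagielski et al., 2020), where the number of value queries is of order $nd$ or more. Identification from finite sets was studied by Stock and Gribonval (2023) and by Xia and Xu (2025). The set $Q$ of Theorem 6 is a teaching set in the sense of Goldman and Kearns (1995). To our knowledge, it is the first for generic networks that is smaller than the number of parameters. The functional in its proof plays the role of a dual certificate in super-resolution (Candès and Fernandez-Granda, 2014).

## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 2

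**Lemma 8.** *Let $x\in\mathscr X$, and let $Q$ be a random finite set of nonzero points. There are $x'\in B(x)$ and three-unit networks $\Psi_\theta$, $\theta>0$, of uniformly bounded norm, with the following properties. We have $\Psi_\theta(x')=1$, and the probability that $\Psi_\theta$ vanishes on a neighborhood of $Q$ tends to $1$ as $\theta\to0$.*

*Proof.* The unit vectors $a$ for which $a^\perp$ meets $B(x)$ form a set of positive measure. By Fubini's theorem, one of them satisfies $Q\cap a^\perp=\emptyset$ almost surely. Take $x'\in B(x)\cap a^\perp$, which is nonzero, and put $e=x'/\|x'\|^2$. Then
$$\Psi_\theta(q)=\frac{(a\cdot q+\theta e\cdot q)_+-2(a\cdot q)_++(a\cdot q-\theta e\cdot q)_+}{\theta}=\Big(|e\cdot q|-\frac{|a\cdot q|}\theta\Big)_+$$
has the required properties. ∎

Suppose that $k<\max\{d,n-2\}$, and fix $x$. For any $f$, let $Q$ be the query set of the run on $(f,x,+1)$. We construct $g\in\mathscr H$ that agrees with $f$ on $Q$ and has $\ell_\gamma(g,x,+1)=1$.

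If $k<d$, choose $x'\in B(x)$ outside the span of $Q$. Choose a linear map $\Pi$ that fixes this span and sends $x'$ to $0$, and take $g=f\circ\Pi$.

If $k\le n-3$, note that $f|_Q$ lies in the span of the restrictions of the units of $f$, which has dimension at most $k$. Some network $\tilde f$ with $k$ units therefore agrees with $f$ on $Q$. Take $g=\tilde f-|\tilde f(x')|\Psi_\theta$, with $x'$ from Lemma 8 and $\theta$ small.

In both cases $\ell(g,x,+1)=\ell(f,x,+1)$. The infimum of $\ell(\cdot,x,+1)$ is thus approached by networks with adversarial loss $1$. The network $q\mapsto(x\cdot q)_+$ has adversarial loss $0$, so $\ell$ is not calibrated. ∎

### B.2 Proof of Theorem 3

Given $x$, choose a unit vector $v\perp x$ and put $r(q)=x\cdot q/\|x\|^2$. The function $r$ is positive on $B(x)$. Fix $0<\theta<\theta_3<\dots<\theta_n<\gamma$ and define
$$f_x(q)=(\theta r(q)+v\cdot q)_++(\theta r(q)-v\cdot q)_++\sum_{j=3}^n(v\cdot q-\theta_jr(q))_+ .$$
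This network equals $2\theta r$ near $x$. It has $n$ distinct breakpoints on the segment $\{x+tv:|t|<\gamma\}$.

Choose disjoint short intervals of the segment centered at the breakpoints. Let $Q_x$ consist of their centers and endpoints, the point $x$, and the points $x\pm he_i$ for $i\le d$, with $h$ small. Set $\ell(f,x,y)=0$ if $yf=f_x$ on $Q_x$, and $\ell(f,x,y)=1$ otherwise.

Suppose that $g\in\mathscr H$ equals $f_x$ on $Q_x$. Its second difference on each interval is positive, so each interval contains the breakpoint of a unit with positive output weight. A unit has at most one breakpoint on the segment. Hence all $n$ output weights are positive, and $g$ is convex. The values at $x$ and $x\pm he_i$ force every subgradient of $g$ at $x$ to be the gradient of $2\theta r$. Therefore $g\ge2\theta r>0$ on $B(x)$.

This shows that $\ell\ge\ell_\gamma$. Now consider a distribution concentrated on $x$, with $\mathbb P(y=1)=\eta$. No network is correct for both labels, and $\pm f_x\in\mathscr H$. Hence $\mathcal R_\ell^*\le\min\{\eta,1-\eta\}\le\mathcal R^*_{\ell_\gamma}$, and (1) follows with $C=1$. ∎

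### B.3 Proof of Theorem 4 and Theorem 5

Throughout, $d\ge4$, $n\ge80$, $J=\lfloor n/80\rfloor$, and $z_0$ is the example $(e_1,+1)$.

**Lemma 9.** *Let $\alpha_1,\dots,\alpha_J\in\mathbb R^{d-1}$ have distinct third coordinates, and let $\tau>0$. There is a finite set $S$ of examples, containing $z_0$, with two properties.*

1. *Some network in $\mathscr H$ has zero adversarial loss on $S$.*
2. *For every such network, there are more than $J/2$ indices $l$ for which at least seven units have dual points within distance $\tau$ of $\alpha_l$.*

*Proof.* **The lines.** Let $A=\max_l\|\alpha_l\|$ and $\kappa=\sqrt{1-\gamma^2}/(3+2A)$. Let
$$V_\pm=\{p\in\mathbb R^{d-1}:p_1=\pm\kappa p_2\}.$$
For each sign, choose a set $P_\pm$ of $2Jd$ points with $p_1=\kappa$, $p_2=\pm1$ and $\|p\|\le2$. Choose them generically, so that any $d-2$ points of $P_\pm$ span $V_\pm$, and so that $\alpha_1\cdot p,\dots,\alpha_J\cdot p$ are distinct for each chosen $p$.

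Each chosen $p$ defines a line $\{(p,t):t\in\mathbb R\}$. Its *window $l$* is the interval $|t-\alpha_l\cdot p|\le\omega$. The number $\omega\in(0,1]$ will be taken small, and in particular the windows on each line are disjoint.

**A network.** Write $n-4=\sum_{l=1}^Jn_l$ with every $n_l\ge76$. Let
$$\zeta_l(t)=\sum_{i=1}^{n_l}u_{li}(t-t_{li})_+$$
be a zigzag supported on $[-1,1]$ that takes alternating values $\pm1$ at its $n_l-2$ interior breakpoints. Compact support gives $\sum_iu_{li}=\sum_iu_{li}t_{li}=0$. Hence, for $x_2\neq0$,
$$Z(x):=\sum_{l,i}u_{li}\big(x_d-\alpha_l\cdot\bar x-t_{li}\omega x_2\big)_+=\omega|x_2|\sum_l\zeta_l\Big(\frac{x_d-\alpha_l\cdot\bar x}{\omega x_2}\Big).$$
On every line, window $l$ thus contains $n_l-2$ *peaks*, at which $Z$ alternates in sign. The function $b(x)=x_1-\kappa|x_2|$ uses four units and vanishes on all the lines. So $b+\delta Z\in\mathscr H$ for every $\delta$.

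**The sample.** For a peak $v=(p,t)$, put
$$y=\operatorname{sgn}Z(v),\qquad \nu=\frac{e_1-\kappa p_2e_2}{\sqrt{1+\kappa^2}},\qquad\nu'=\frac{e_1+\kappa p_2e_2}{\sqrt{1+\kappa^2}},\qquad x_v=\kappa v+y\gamma\nu .$$
Since $v\perp\nu$ and $0<\|v\|\le3+2A$, we have $x_v\in\mathscr X$. Let $S$ consist of $z_0$ and all the examples $(x_v,y)$.

We claim that $yb\ge0$ on $B(x_v)$, with equality only at $\kappa v$. The function $b(q)$ is a positive multiple of $\min\{\nu\cdot q,\nu'\cdot q\}$, and $B(x_v)$ is tangent to $\nu^\perp$ at $\kappa v$. This proves the claim for $y=-1$. For $y=+1$, it remains to note that $\nu'\cdot q>0$ on the ball, because
$$\nu'\cdot x_v=\gamma+2\kappa^2\Big(\frac1{\sqrt{1+\kappa^2}}-\frac\gamma{1+\kappa^2}\Big)>\gamma .$$

Since $yZ>0$ near $\kappa v$, compactness gives $y(b+\delta Z)>0$ on $B(x_v)$ for all small $\delta>0$. Also $b>0$ on $B(e_1)$, since $\gamma^2(1+\kappa^2)<1$. This proves Property 1.

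**Counting.** Let $f\in\mathscr H$ have zero adversarial loss on $S$. By homogeneity, $f$ has the sign of $Z$ at every peak. On each line, it therefore has at least $n_l-4$ breakpoints in window $l$.

Say that a unit *misses* a line if it has no breakpoint in any window of that line. A unit has at most one breakpoint per line, so each line is missed by at most $4J+4\le8J$ units. Call a unit *stray* if it misses at least a quarter of the lines. There are at most $32J$ stray units.

Consider a unit that is not stray, with dual point $\beta$. It has a breakpoint in a window on more than $Jd$ of the lines from $P_+$. For some $l$, we therefore have $|(\beta-\alpha_l)\cdot p|\le\omega$ on a basis of $V_+$ taken from $P_+$. So the projection of $\beta-\alpha_l$ onto $V_+$ is $O(\omega)$, with a constant independent of $f$. Likewise, the projection of some $\beta-\alpha_{l'}$ onto $V_-$ is $O(\omega)$.

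Both subspaces contain $e_3$, so $l=l'$ when $\omega$ is small. They span $\mathbb R^{d-1}$, so $\|\beta-\alpha_l\|=O(\omega)$. Choose $\omega$ so small that this distance is at most $\tau$ and that such a unit has no breakpoint in a window with another index.

Finally, fix one line. If fewer than seven dual points are within $\tau$ of $\alpha_l$, then window $l$ contains the breakpoints of at least $n_l-4-6\ge66$ stray units. This happens for at most $32J/66<J/2$ indices. ∎

For points $\alpha_l$ as in Lemma 9, put
$$s_l=(-\alpha_l,1),\qquad N_l(\tau)=\{q:|s_l\cdot q|\le\tau\|q\|\}.$$
Let $\ell^*=\inf_{f\in\mathscr H}\ell(f,z_0)$. Let $\pi_l(f)$ be the probability that the run on $(f,z_0)$ makes a query in $N_l(\tau)$.

**Lemma 10.** *Let $\ell$ be a germ-query loss that is consistent on all finitely supported realizable distributions, and let $\tau,\epsilon>0$. There are $f\in\mathscr H$ and a set $I$ of more than $J/2$ indices with the following property. For every $l\in I$ with $\pi_l(f)<1$, some $g\in\mathscr H$ satisfies*
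$$\ell_\gamma(g,z_0)=1\qquad\text{and}\qquad\ell(g,z_0)\le\ell^*+\pi_l(f)+2\epsilon .$$

*Proof.* Take $S$ from Lemma 9, and take $f_1$ with $\ell(f_1,z_0)\le\ell^*+\epsilon/2$. Let $M$ be the average loss of $f_1$ on $S$. Consider the distribution $(1-t)\delta_{z_0}+t\,\mathrm{Unif}(S)$.

Its adversarial risk takes finitely many values. By consistency, a minimizing sequence for $\ell$ eventually has zero adversarial loss on $S$. Some such network $f$ has $\mathcal R_\ell(f)\le\mathcal R_\ell(f_1)+t$, and hence
$$(1-t)\,\ell(f,z_0)\le(1-t)(\ell^*+\epsilon/2)+t(M+1).$$
For small $t$, this gives $\ell(f,z_0)\le\ell^*+\epsilon$. Let $I$ be the set of indices that Lemma 9 gives for $f$.

Fix $l\in I$ and seven units whose dual points $\beta$ are within $\tau$ of $\alpha_l$. Outside $N_l(\tau)$, each $q_d-\beta\cdot\bar q$ has the sign of $s_l\cdot q$. There, the seven units sum to $\mathbb 1_{s_l\cdot q>0}\,a\cdot q+a'\cdot q$ for some vectors $a,a'$. With $D=\|a\|/\tau$, that sum equals
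$$(Ds_l\cdot q+a\cdot q)_+-(Ds_l\cdot q)_++(a'\cdot q)_+-(-a'\cdot q)_+ .$$
Replacing the seven units by these four gives a network $\tilde f$ with $n-3$ units. It equals $f$ outside the closed set $N_l(\tau)$.

Apply Lemma 8 to the queries of the run on $(f,z_0)$, and set $g=\tilde f-|\tilde f(x')|\Psi_\theta$. Then $g(x')\le0$. With the same random seed, the runs on $f$ and $g$ differ with probability at most $\pi_l(f)+o(1)$ as $\theta\to0$. This proves the claim for outputs in $[0,1]$.

For a deterministic loss, $\pi_l(f)<1$ means $\pi_l(f)=0$, and the two runs coincide for small $\theta$. Finally, the networks $g$ are bounded in norm uniformly in $\theta$. When $\pi_l(f)=0$, it therefore suffices that the outputs be bounded on norm-bounded sets. ∎

*Proof of Theorem 4.* We first choose the $\alpha_l$ so that $\sup_f\max_l\pi_l(f)\to0$ as $\tau\to0$.

If $\ell$ is local, take $\alpha_l=ae_1+le_3$, with $a$ so large that $|s_l\cdot e_1|>\gamma'\|s_l\|$ for all $l$. For small $\tau$, the sets $N_l(\tau)$ miss the ball of radius $\gamma'$ around $e_1$. Then $\pi_l(f)=0$ for all $f$.

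If $\ell$ is non-adaptive, Fubini's theorem shows that almost every choice of the $\alpha_l$ has the property that almost surely no query lies on any $s_l^\perp$. The query set is finite and does not depend on $f$, so the claim follows.

Now suppose that $\ell$ is consistent on all finitely supported realizable distributions. Letting $\tau,\epsilon\to0$ in Lemma 10 gives networks with $\ell(g,z_0)\to\ell^*$ and $\ell_\gamma(g,z_0)=1$. This contradicts consistency on $\delta_{z_0}$. ∎

*Proof of Theorem 5.* Applying (1) to the zero network and $\delta_{z_0}$ gives $C\ge1$. Since $J\ge n/160$, it remains to prove $C\ge J/(2kd)$. We may assume that $2kd<J$.

Choose the $\alpha_l$ so that any $d$ of the vectors $s_l$ are linearly independent. By compactness of the unit sphere, for small $\tau$ every nonzero point lies in fewer than $d$ of the sets $N_l(\tau)$. Hence $\sum_l\pi_l(f)\le kd$ for every $f$.

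Since (1) implies consistency, Lemma 10 applies, and some $l\in I$ has $\pi_l(f)\le2kd/J$. Applying (1) to the resulting $g$ and $\delta_{z_0}$ gives $1\le C(2kd/J+2\epsilon)$. Let $\epsilon\to0$. ∎

### B.4 Proof of Theorem 6

Let $f$ have dual points $\alpha_1,\dots,\alpha_n$ and masses $c_1,\dots,c_n$. Partition the indices into $N$ *groups* of size at most $\lfloor d/2\rfloor$, so that the masses within a group have the same sign. We can take
$$N\le \frac n{\lfloor d/2\rfloor}+2\le\frac{3n}d+2 .$$
For a subset $T$ of a group, let $A_T$ be the affine hull of $\{\alpha_j:j\in T\}$. The dual points of any two groups together are affinely independent, so
$$A_T\cap A_{T'}=A_{T\cap T'},\qquad\text{with }A_\emptyset=\emptyset.\tag{3}$$

**Lemma 11.** *There is a list of at most $5n+2d+4$ affine hyperplanes in $\mathbb R^{d-1}$, each assigned to a group, with two properties. Each $\alpha_j$ lies on exactly $d$ of them, all assigned to its own group. Every other point lies on at most $d-1$ of them.*

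*Proof.* For each group $G$, list the set $G$ itself $d-2(|G|-1)$ times. If $|G|\ge2$, also list each $G\setminus\{j\}$, $j\in G$, twice. Call the resulting list $T_1,T_2,\dots$. Its length is at most $(d+2)N\le5n+2d+4$. A nonempty subset $T$ of a group is contained in exactly $d-2(|T|-1)$ members of the list.

Choose hyperplanes $H_i\supseteq A_{T_i}$ one at a time. At step $i$, consider the finitely many flats that are intersections of some of the $A_{T_l}$ and some of the earlier hyperplanes, including the whole space. Require that $H_i$ contain none of these flats, except those contained in $A_{T_i}$. This is possible because the space of affine functions vanishing on $A_{T_i}$ is not a finite union of proper subspaces.

Given a point $\beta$, let $F$ be the intersection of those $A_{T_i}$ that contain it. Intersect $F$, in increasing order of $i$, with the hyperplanes for which $\beta\in H_i\setminus A_{T_i}$. The current flat always contains $\beta$, so it is not contained in $A_{T_i}$, and each step lowers its dimension. There are therefore at most $\dim F$ such hyperplanes.

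If no $A_{T_i}$ contains $\beta$, then $\beta$ lies on at most $d-1$ hyperplanes. Otherwise, (3) gives $F=A_T$ for a nonempty $T$, and the number of hyperplanes through $\beta$ is at most
$$d-2(|T|-1)+(|T|-1)=d+1-|T| .$$
This is at most $d-1$ unless $\beta$ is some $\alpha_j$. In that case, the hyperplanes through $\beta$ are exactly the $d$ for which $j\in T_i$. ∎

**Proof of Part 1.** Write $H_i=\{L_{q_i}=0\}$, and let $\sigma_i$ be the sign of the masses in its group. For an inconsistent system of affine equations, the largest residual is bounded away from zero. For small $h$, it follows that whenever some of the slabs $\{|L_{q_i}|<h\}$ have a common point, so do their hyperplanes. Define
$$K(\beta)=\sum_i\sigma_i\big(h-|L_{q_i}(\beta)|\big)_+ .$$

By Lemma 11, a point $\beta$ lies in at most $d$ slabs. If it lies in fewer, then $|K(\beta)|\le(d-1)h$. If it lies in exactly $d$, their hyperplanes are those through some $\alpha_j$, and they meet only at $\alpha_j$. In that case $|K(\beta)|$ equals $dh$ minus a norm of $\beta-\alpha_j$. Consequently,
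$$|K|\le dh,\qquad K(\alpha_j)=dh\operatorname{sgn}c_j,\qquad |K(\beta^m)|\to dh\ \Longrightarrow\ \min_j\|\beta^m-\alpha_j\|\to0.\tag{4}$$

On the line $e_1+te_d$, the breakpoints of $f$ are the first coordinates of its dual points. Number them $t_1<\dots<t_n$, and take $h$ smaller than half of every gap. Let $Q$ consist of

- the $3n+2$ points of this line with parameters $t_j$, $t_j\pm h$, $t_1-2h$ and $t_n+2h$;
- the points $q_i$ and $q_i\pm he_d$;
- the vectors $e_1,\dots,e_d$.

Then $|Q|\le18n+7d+14$. Suppose that $g^m\in\mathscr H$ converges to $f$ on $Q$.

For large $m$, the second difference of $g^m$ at each $t_j$ is nonzero. Each of the $n$ disjoint intervals $(t_j-h,t_j+h)$ therefore contains the breakpoint of exactly one unit, and these are all the units. Denote their dual points and masses by $\alpha_j^m$ and $c_j^m$.

On each remaining interval of the line, $g^m$ is affine and is sampled at two points. These affine pieces converge to those of $f$. Their slope differences and their intersections give
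$$c_j^m\to c_j,\qquad(\alpha_j^m)_1\to t_j.\tag{5}$$

Next, (2) and (4) give
$$\sum_jc_j^mK(\alpha_j^m)=\sum_i\sigma_i\Delta_hg^m(q_i)\longrightarrow\sum_i\sigma_i\Delta_hf(q_i)=dh\sum_j|c_j| .$$
Since $|K|\le dh$ and $c_j^m\to c_j\ne0$, we must have $|K(\alpha_j^m)|\to dh$ for every $j$. By (4) and (5), $\alpha^m_j\to\alpha_j$.

Thus $\sum_jc_j^m|x_d-\alpha_j^m\cdot\bar x|$ converges in norm to the corresponding part of $f$. The rest of $g^m$ is linear, and it converges to the rest of $f$ at $e_1,\dots,e_d$. Hence $\|g^m-f\|\to0$. ∎

**Proof of Part 2.** Let $R$ be large. Below, $o(1)$ tends to $0$ as $R\to\infty$, uniformly in $g$. Make the following random choices.

- Choose a group $G$ uniformly. Put each of its elements in $T$ independently with probability $1/4$.
- Independently, choose $\ln h$ uniformly in $[-2R,-R]$, and a standard Gaussian vector $\xi\in\mathbb R^{d-1}$.
- Define $q$ by $L_q(\beta)=\xi\cdot(\beta-\mathrm{proj}_{A_T}\beta)$. If $T$ is empty, put $q=e_1$.

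Let $\mu$ be the equal mixture of the standard Gaussian on $\mathbb R^d$ and the law of a uniformly chosen point of $\{q,q\pm he_d\}$.

Fix $g$ with $\|g-f\|>\epsilon$. Let $\beta$ range over the dual points of its units, with multiplicity, and write $c_\beta$ for their masses. Call $h$ *good* if none of the at most $n2^n$ distances $\mathrm{dist}(\beta,A_{T'})$ lies in $[h/R,hR]$. This has probability $1-o(1)$.

Fix a good $h$. Say that $\beta$ is *attached* to $T'$ if $\mathrm{dist}(\beta,A_{T'})<h/R$. Suppose that $\beta$ is attached to both $T'$ and $T''$. Disjoint flats are at positive distance, so for large $R$ these two flats meet. The distance from $\beta$ to their intersection is then $O(h/R)$, with a constant that depends only on $f$. By (3) and the goodness of $h$, the point $\beta$ is attached to $T'\cap T''$.

Each $\beta$ that is attached to some set therefore has a smallest such set $T_\beta\neq\emptyset$. It is attached to $T$ exactly when $T_\beta\subseteq T$. Put
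$$m(T)=\sum_{\beta:\,T_\beta\subseteq T}c_\beta-\sum_{j\in T}c_j .$$

For nonempty $T$, the variable $L_q(\beta)$ is a centered Gaussian with standard deviation $\mathrm{dist}(\beta,A_T)$. With probability $1-o(1)$, the slab $\{|L_q|<h\}$ thus contains exactly the points $\beta$ attached to $T$ and the points $\alpha_j$ with $j\in T$. By (2), the derivative of $\Delta_h(g-f)(q)$ with respect to $h$ is then $m(T)$.

For fixed $q$, this function of $h$ is piecewise linear, so it has finitely many zeros with nonzero derivative. The variable $h$ has a density and is independent of $q$. Hence, outside an event of probability $o(1)$, the condition $m(T)\ne0$ implies that $g\neq f$ at one of $q,q\pm he_d$.

It remains to bound the probability that $m(T)\neq0$ for a good $h$. Let $U$ be the set of indices $j$ for which no $\beta$ has $T_\beta=\{j\}$.

*Case 1: $U\ne\emptyset$.* Since $g$ has $n$ units, at most $|U|$ of them have $|T_\beta|\ge2$. Therefore
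$$\sum_{j\in U}\ \sum_{\beta:\,j\in T_\beta}4^{1-|T_\beta|}\le\sum_{\beta:\,|T_\beta|\ge2}|T_\beta|\,4^{1-|T_\beta|}\le\frac{|U|}2 .$$
Choose $j\in U$ whose inner sum is at most $1/2$, and condition on $G$ being its group. With probability at least $1/2$ over $T\setminus\{j\}$, no $\beta$ satisfies $j\in T_\beta\subseteq T\cup\{j\}$. On that event,
$$m(T\cup\{j\})-m(T\setminus\{j\})=-c_j\ne0 .$$
Each of these two sets equals $T$ with conditional probability at least $1/4$. Hence $\mathbb P(m(T)\ne0)\ge1/(8N)$.

*Case 2: $U=\emptyset$ and some mass differs.* Here the units of $g$ correspond bijectively to the indices, with $T_{\beta_j}=\{j\}$. We have $m(T)=\sum_{j\in T}(c_{\beta_j}-c_j)$, which is nonzero with probability at least $1/(4N)$.

*Case 3: $U=\emptyset$ and all masses agree.* Every $\beta_j$ is within $h/R$ of $\alpha_j$. So $g-f$ is within $o(1)$ in norm of a linear function, whose norm is at least $\epsilon-o(1)$. At a Gaussian point, $g\ne f$ with probability $1-o(1)$.

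If Case 3 occurs for some good $h$, then $\mu(g\ne f)\ge1/2-o(1)$. Otherwise,
$$\mu(g\ne f)\ge\frac16\Big(\frac1{8N}-o(1)\Big).$$
For large $R$, both bounds are at least $1/(54N)\ge p_0$. ∎

### B.5 Proof of Theorem 7

List the generic networks with rational parameters as $g_1,g_2,\dots$, with each one appearing infinitely often. Define
$$f_i=e^{i^2+i}g_i,\qquad\psi_i(x,y)=\min\Big\{1,\Big(2-\min_{x'\in B(x)}yf_i(x')\Big)_+\Big\}.$$
Points of $B(x)$ have norm less than $2$, so
$$\|f-f_i\|\le\tfrac12\quad\Longrightarrow\quad\ell_\gamma(f,x,y)\le\psi_i(x,y).\tag{6}$$

Both losses begin by computing $t=yf(x)$. They take $i=1$ if $t<e^4$. Otherwise they take the integer $i$ with $i^2\le\ln t<(i+1)^2$.

**The deterministic loss.** Let $Q_i$ be the set that Theorem 6 gives for $f_i$. There is $\delta_i>0$ such that $\max_{Q_i}|f-f_i|\le\delta_i$ implies $\|f-f_i\|\le1/2$ for $f\in\mathscr H$.

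Choose a continuous function $\chi:\mathbb R\to[0,1]$ such that, for each $i\ge2$, we have $\chi(e^{i^2})=1$, and $\chi(t)=0$ when $i^2+1\le\ln t\le i^2+2i$. Set
$$\ell(f,x,y)=\min\Big\{1,\ \chi(t)+\frac{\max_{Q_i}|f-f_i|}{\delta_i}+\psi_i(x,y)\Big\}.$$
This uses at most $18n+7d+15\le18(n+d)$ queries. It is continuous, because it tends to $1$ wherever the index changes. If its value is below $1$, then (6) applies. Thus $\ell\ge p\,\ell_\gamma$ with $p=1$.

**The randomized loss.** Let $\mu_i$ be the distribution that Theorem 6 gives for $f_i$ and $\epsilon=1/2$. Put $p=1-(1-p_0)^{k-1}$. If $t\le0$, output $p$. Otherwise, draw $k-1$ independent points from $\mu_i$. Output $1$ if $f\ne f_i$ at one of them, and $p\,\psi_i(x,y)$ if not.

Suppose that $t>0$. If $\|f-f_i\|>1/2$, the output is $1$ with probability at least $p$. Otherwise (6) applies. In all cases $\ell\ge p\,\ell_\gamma$.

**The minimal risk.** Fix a network $g$ of the list, and let $i\to\infty$ along the indices with $g_i=g$. If $yg(x)\le0$, then both losses satisfy $\ell(f_i,x,y)=p=p\,\ell_\gamma(g,x,y)$.

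If $yg(x)>0$, then $\ln(yf_i(x))=i^2+i+O(1)$. Eventually the run on $f_i$ selects the index $i$, the term $\chi$ vanishes, and all the comparisons succeed. Moreover, $\psi_i(x,y)\to\ell_\gamma(g,x,y)$.

Hence $\ell(f_i,\cdot)\to p\,\ell_\gamma(g,\cdot)$ pointwise. Dominated convergence gives $\mathcal R_\ell^*\le p\,\mathcal R_{\ell_\gamma}(g)$ on every distribution.

Every $f\in\mathscr H$ is a norm limit of networks $g^m$ from the list. Zero adversarial loss at an example is an open condition on the network, so $\limsup_m\ell_\gamma(g^m,\cdot)\le\ell_\gamma(f,\cdot)$. The reverse Fatou lemma now gives $\mathcal R^*_\ell\le p\,\mathcal R^*_{\ell_\gamma}$.

Together with $\ell\ge p\,\ell_\gamma$, this proves (1) with $C=1/p$. For the deterministic loss, $C=1$. For the randomized loss, $p\ge\frac12\min\{1,(k-1)p_0\}$, so $C=O(1+n/(kd))$. ∎
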